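# Sample Sizes for Threshold Networks with Incompatible Equivalences

Claude

*Autonomous unpublished manuscript*

The sample size bounds for threshold networks with equivalences require the weight classes to be compatible with a partition of the nodes. This paper determines what happens when the compatibility conditions are removed. For every fixed quotient graph, with or without cycles, we find the worst-case sample size and Vapnik–Chervonenkis dimension of feedforward networks with $N$ nodes, including the leading constant. That constant is governed by the number of weight classes lying on cycles. When $W$ weights are shared without restriction, the dimension is $(W^2-1)\log_2N+O(\log\log N)$. The lower bounds come from networks which measure their own weights by integer programming.

## 1. INTRODUCTION

Our starting point is the bound of Shawe-Taylor (1995) for feedforward threshold networks with shared weights. Extending Baum and Haussler (1989), he considers *equivalence networks* with $W$ weight classes and $N$ computational nodes in $n$ classes. If such a network fits a random sample of size

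$$m\ge\frac{1}{\varepsilon(1-\sqrt\varepsilon)}\left[\log\frac{1.3\times2^n}{\delta}+2(W-n)\log\frac{6\sqrt N}{\varepsilon}\right],$$

then with confidence $1-\delta$ its error is below $\varepsilon$. Under mild conditions its Vapnik–Chervonenkis (VC) dimension is at most $2(W-n)\log_2eN$. Thus each of the $W-n$ free parameters is charged a fixed multiple of $\log N$.

Sharing weights is not enough to make an equivalence network. The classes must also satisfy two compatibility conditions. The first ensures that the network has a quotient graph, and the second forces this quotient to be acyclic. The second fails for something as ordinary as a block of weights repeated from layer to layer. We ask what each condition is worth. How much does a parameter cost without it, and can the cost be read from the quotient?

There is an exact answer. Suppose a hidden class receives $n_i$ non-threshold weight classes, of which $r_i$ lie on cycles of the quotient. In the worst case each of its free parameters contributes

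$$\min(n_i,\ r_i+1)\log_2N$$

to the VC dimension, up to lower order terms. Without either condition there are $W-1$ free parameters, and each contributes $(W+1)\log_2N$. The same constants determine the sample size.

Maass (1994) showed that the logarithm is necessary for networks without sharing. For sharing within layers, Petersen and Sepliarskaia (2022) obtain dimension $\log_2|G|+O(\log\log|G|)$ for a two-parameter ReLU network over a group $G$. Sepliarskaia *et al.* (2024) give nearly matching orders of magnitude for deep group convolutional networks.

The closest work concerns sharing across time. Koiran and Sontag (1998) give an upper bound for recurrent threshold networks with a term quadratic in the number of weights. Doron-Arad *et al.* (2026) prove that an iterated threshold function of $d$ bits has dimension $\Theta(d^2)$ after at least $d^2$ steps. Liang and Chen (2026) determine, up to constant factors, how the order of reuse affects approximation by looped ReLU networks. These results treat particular forms of repetition and leave the constants open. We know of no earlier determination of the leading constant for general quotients with cycles, or for unrestricted sharing.

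The usual route to a quadratic lower bound is to extract binary digits from some weights, using others as fixed units of measurement (see Bartlett *et al.*, 1998). This loses a constant factor, because the units store nothing. We use generic weights instead, each of which both stores information and serves to measure the others.

Section 2 contains the definitions and results, and Section 3 collects the tools we need. Section 4 bounds the growth function and constructs networks which attain the bounds. The main results are deduced in Section 5, and Section 6 lists some questions that remain.

## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Tied Networks and Patterns*

A threshold network is a directed acyclic graph without repeated connections. It has input nodes with values in $[0,1]$, computational nodes, and a threshold node of value 1 connected to every computational node. A computational node *fires*, taking the value 1, if its weighted input is positive. Otherwise its value is 0. Certain computational nodes without outgoing connections are the outputs.

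**DEFINITION 2.1.** A *tied network* is a threshold network whose connections are partitioned into weight classes, all connections in a class $e$ having the same weight $w_e$.

Let $s_e(v)$ be the sum of the values reaching node $v$ through connections of class $e$. Then $v$ fires exactly when $w\cdot s(v)>0$.

An equivalence network also has a partition of its nodes. The threshold and output nodes form singleton classes, and we keep input and computational nodes in different classes. The compatibility conditions are these.

(E1) Equivalent connections have equivalent starting nodes and equivalent end nodes.

(E2) Equivalent nodes receive the same number of connections from each weight class.

Networks satisfying (E1) alone are described by their quotients.

**DEFINITION 2.2.** A *pattern* $Q$ is a finite directed graph, with loops and parallel arcs allowed, whose vertices are a threshold class and some input, hidden and output classes. No arc enters the threshold class or an input class, and no arc leaves an output class. The threshold class has at least one arc to every hidden and output class. There is at least one hidden class, and each lies on a directed walk from an input class to an output class.

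A tied network *has pattern* $Q$ if its nodes are assigned to classes of the appropriate kind, exactly one to each output class, and each connection is assigned to an arc joining the classes of its ends. The arcs are the weight classes. They need not all be used.

The network is feedforward even when $Q$ has cycles. Call an arc *cyclic* if it lies on a directed cycle of $Q$, counting loops as cycles. Let $W_i$ be the number of arcs entering class $i$. Let $n_i$ be the number of these that are not threshold arcs, and $r_i$ the number that are cyclic. Put

$$\rho_i=\min(n_i,r_i+1),\qquad \kappa(Q)=\sum_{i\ \mathrm{hidden}}(W_i-1)\rho_i .$$

In the usual case of one threshold per class, $W_i-1=n_i$.

### 2.2. *Main Results*

Let $m_0(\mathcal N,\varepsilon,\delta)$ be the least $m$ with the following property. For every distribution and target function, with probability at least $1-\delta$, every weight assignment of $\mathcal N$ which fits $m$ independent examples has error below $\varepsilon$. Logarithms without a subscript are natural.

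**THEOREM 2.3.** *Fix a pattern $Q$ and $\varepsilon,\delta\in(0,1)$, and let $\kappa=\kappa(Q)$. With maxima taken over networks having pattern $Q$ and at most $N$ computational nodes, as $N\to\infty$,*

$$\max\operatorname{VCdim}(\mathcal N)=\kappa\log_2N+O(\log\log N),\tag{1}$$

$$\max m_0(\mathcal N,\varepsilon,\delta)=(\kappa+o(1))\,\frac{\log N}{\log(1/(1-\varepsilon))}.\tag{2}$$

*The lower bounds use at most $N$ input nodes, all binary.*

**THEOREM 2.4.** *Fix $W\ge2$. For tied networks with at most $W$ weight classes and at most $N$ computational nodes, (1) and (2) hold with $\kappa=W^2-1$. If the networks are restricted to at most $N$ binary inputs, they hold with $\kappa=W^2-W$.*

In any pattern with $W$ arcs, the sum of $W_i-1$ over the hidden classes is at most $W-3$. Hence $\kappa\le W-3$ for acyclic patterns, and $\kappa\le(W-3)^2$ in general. The second value is attained by one hidden class with one input arc and $W-4$ loops. So without (E2) the bound $2(W-n)\log_2eN$ already fails for six weights.

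The same price is paid if we keep both conditions and allow feedback.

**COROLLARY 2.5.** *Equations (1) and (2), with $\kappa=\kappa(Q)$, also hold for networks of pattern $Q$ which satisfy (E2) but may contain directed cycles. Here the inputs are held fixed, the computational nodes start at 0, and the output is read after $\lceil(\log N)^c\rceil$ synchronous updates, for any sufficiently large constant $c$.*

When $Q$ is acyclic these are ordinary equivalence networks. For $W\ge4$ the largest coefficients of $\log_2N$ are therefore as follows.

| Conditions imposed on a feedforward network | Coefficient |
|---|---|
| (E1) and (E2) | $W-3$ |
| (E1) only | $(W-3)^2$ |
| Neither | $W^2-1$ |

The error terms above depend on $Q$ or $W$. Proposition 4.7 gives a less precise estimate that is uniform in $W$.

## 3. THEORETICAL BACKGROUND

### 3.1. *PAC Learning*

We treat multiple outputs as in Shawe-Taylor (1995). On a labelled sample, each weight assignment determines the set of examples whose output vector it gets wrong. The growth function $B_{\mathcal N}(m)$ is the largest number of such sets for a sample of size $m$. The VC dimension is the largest $m$ with $B_{\mathcal N}(m)=2^m$. For one output these are the standard notions.

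A sharp sample size requires slightly more than shattering.

**DEFINITION 3.1.** A network *stores $J$ words of length $b$* if there are test inputs $x_{j,g}$, indexed by $1\le j\le J$ and $g:\{0,1\}^b\to\{0,1\}$, with the following property. For all $\alpha_1,\dots,\alpha_J\in\{0,1\}^b$, some weight assignment gives the all-zero output on $x_{j,g}$ exactly when $g(\alpha_j)=0$.

Taking $b=1$ and $g$ the identity gives $J$ shattered examples.

### 3.2. *Previous Results*

**THEOREM 3.2.** *The functions $s\mapsto[w\cdot s>0]$, $w\in\mathbb R^d$, label $M$ points of $\mathbb R^d$ in at most $3(M+1)^{d-1}$ ways.*

Indeed, we may scale $w_d$ to be $-1$, $0$ or $1$. Each of the three families has VC dimension at most $d-1$ (Wenocur and Dudley, 1981), and the lemma of Sauer (1972) applies.

Throughout, $\|\cdot\|$ is the maximum norm.

**THEOREM 3.3** (Minkowski; see Cassels, 1959). *A lattice of determinant 1 in $\mathbb R^d$ contains $d$ linearly independent vectors the product of whose norms is at most 1.*

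**THEOREM 3.4** (Lenstra, 1983). *For a fixed number of variables, an integer solution of a system of rational linear inequalities can be found, if one exists, in polynomial time.*

We also use the standard simulation of algorithms by circuits. An algorithm which runs for $T$ steps and asks yes–no questions can be unrolled into a circuit of size polynomial in $T$, made of NOR gates and gates that answer the questions.

## 4. THE GROWTH FUNCTION FOR TIED NETWORKS

### 4.1. *Upper Bounds*

We combine the class-by-class count of Shawe-Taylor (1995) with the count over all possible internal states used by Koiran and Sontag (1998).

**THEOREM 4.1.** *Let $\mathcal N$ have $W$ weight classes and at most $N$ computational nodes.*

(a) *If $\mathcal N$ has pattern $Q$, with $n$ hidden and output classes, then $B_{\mathcal N}(m)\le C_Q\,m^{W-n}N^{\kappa(Q)}$.*

(b) *For any tied network, $B_{\mathcal N}(m)\le3\big(mN\binom{N+W}{W}+1\big)^{W-1}$.*

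(c) *With at most $N$ binary inputs, $B_{\mathcal N}(m)\le3\big((2N+1)^W+1\big)^{W-1}$.*

*Proof.* (a) Take the strongly connected components of $Q$ in topological order. Suppose the values of all nodes in earlier components have been fixed on the $m$ inputs. Let $i$ be a hidden class in the next component, and consider the vectors $s(v)\in\mathbb R^{W_i}$ at its nodes.

For each node and input, the coordinates on non-cyclic arcs are already determined, so jointly they take at most $mN$ values. If $r_i=n_i$, they only record the threshold class of $v$, and take at most $W_i$ values. Each cyclic coordinate lies in $\{0,\dots,N-1\}$. Hence, whatever the remaining weights, the vectors lie in a known set of at most $WmN^{\rho_i}$ points.

By Theorem 3.2 this set has $O\big((mN^{\rho_i})^{W_i-1}\big)$ labellings. One labelling for each class of the component determines all the node values in the component, by induction along the feedforward order. An output class sees only $m$ vectors and contributes $O(m^{W_i-1})$. Multiplying these bounds proves (a).

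(b) For a given input and node $v$, the contribution of the input and threshold nodes to $s(v)\in\mathbb R^W$ is fixed. The computational nodes add a non-negative integer vector with sum at most $N$. So at most $mN\binom{N+W}{W}$ vectors can occur, and a labelling of them determines every node value.

(c) Here all the vectors lie in $\{0,\dots,2N\}^W$. ∎

### 4.2. *Measuring the Weights*

Let $K$ be a large power of two, and call a quantity *small* if it is bounded by a polynomial in $\log K$. For $q\in\{1,K\}$ put

$$\Lambda=q^{-1}\mathbb Z\times\mathbb Z^{d-1},\qquad \Omega_d=\{1\}\times[1,2)^{d-1},$$

and give $\Omega_d$ the uniform probability measure. The first lemma is a standard transference argument from the geometry of numbers.

**LEMMA 4.2.** *Fix $d\ge1$ and $0<\eta<1$. There is a positive integer $A$ such that the following holds for large $K$ and all $\omega\in\Omega_d$ outside a set of measure at most $\eta$. For every $p\in\mathbb R^d$ there is $a\in\Lambda$ with*

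$$\|a-p\|\le\frac K{64d},\qquad|\omega\cdot(a-p)|\le\frac{AK^{1-d}}q.$$

*Proof.* Put $\gamma=\eta3^{-d}$, $R=d\gamma^{1-d}$ and $H=K/(128d^2R)\ge1$. The map

$$\Phi(x)=(qH^{d-1}\omega\cdot x,\ x_2/H,\dots,x_d/H)$$

takes $\Lambda$ to a lattice of determinant 1.

Suppose that $\|\Phi(a)\|<\gamma$ for some non-zero $a\in\Lambda$. Then $(a_2,\dots,a_d)$ is a non-zero integer vector of norm below $H$, and $q\sum_{k\ge2}\omega_ka_k$ is within $\gamma H^{1-d}$ of an integer. For each such vector this sum is uniformly distributed modulo 1. The set of such $\omega$ therefore has measure at most $(3H)^{d-1}\cdot2\gamma H^{1-d}\le\eta$.

For any other $\omega$, Theorem 3.3 gives $d$ independent vectors of $\Phi(\Lambda)$ with norms at most $\gamma^{1-d}$. Express $\Phi(p)$ in terms of them and round the coefficients. This gives $a\in\Lambda$ with $\|\Phi(a-p)\|\le R$. Thus $|\omega\cdot(a-p)|\le RH^{1-d}/q$, and $|a_k-p_k|\le RH$ for $k\ge2$. Since $\omega_1=1$, it follows that $|a_1-p_1|\le2dRH=K/(64d)$. ∎

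Call $\omega$ *good* if the conclusion of the lemma holds. We now recover a good vector from comparisons. Integer programming has previously been used to learn threshold functions on a grid (Hegedüs, 1994; Zolotykh and Shevchenko, 1995). What we need is the precision with which the weights themselves are found.

**LEMMA 4.3.** *Fix $d$, $\eta$ and a positive multiple $S$ of $1/4$. Let $\omega\in\Omega_d$ be good and $\tau\in[0,SK]$, both unknown. An algorithm with small running time finds $\omega$ and $\tau/K$ to within $O(K^{-d}/q)$. It asks only questions "is $\omega\cdot a>\tau$?", where $a\in\Lambda$, $-K\le a_1\le(S+\frac34)K$, and $|a_k|\le K$ for $k\ge2$.*

*Proof.* Let $\Delta=AK^{-d}/q$. Suppose we hold an estimate $\hat\omega$ and a number $\beta$ with $\|\hat\omega-\omega\|\le\beta$. Initially $\hat\omega=(1,\dots,1)$ and $\beta=1$.

Given a rational point $p$, use Theorem 3.4 to find $a\in\Lambda$ with

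$$\|a-p\|\le K/(64d),\qquad|\hat\omega\cdot(a-p)|\le K(\Delta+\beta/64).$$

The point supplied by Lemma 4.2 satisfies these inequalities, so a solution exists. Any solution has

$$|\omega\cdot(a-p)|\le E:=K(\Delta+\beta/32).$$

The answer at $a$ therefore gives the sign of $\omega\cdot p-\tau$ whenever this quantity exceeds $E$ in absolute value.

Apply this on the line $p=t\mathbf e_1$ and on the lines $p=t\mathbf e_1-(K/4)\mathbf e_k$, $k\ge2$, with $0\le t\le(S+\frac12)K$. The resulting questions are in the permitted range. On these lines $\omega\cdot p-\tau=t-t_k$, where

$$t_1=\tau,\qquad t_k=\tau+\omega_kK/4\quad(k\ge2).$$

Each $t_k$ lies in the range of $t$, and bisection maintains an interval within distance $E$ of it. Stopping at length at most $K\Delta$ gives an estimate $\hat t_k$ with error at most $2E$. The new estimates $\hat\omega_k=4(\hat t_k-\hat t_1)/K$, $k\ge2$, have error at most

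$$16E/K=16\Delta+\beta/2.$$

After $(d+1)\log_2K$ rounds we have $\beta\le33\Delta$, and one more round finds $\tau$ to within $O(K\Delta)$. All the estimates and bisection points have $O(\log K)$ binary digits, so the running time is small. ∎

Information must be stored in good vectors only. For this we use random translates, in the manner of Lautemann (1983).

**LEMMA 4.4.** *Fix $d\ge2$, and let $G\subseteq\Omega_d$ have measure at least $1/2$. For large $D$, all strings of length $(d-1)D-O(\log D)$ can be encoded as points of $G$ so that a circuit of size polynomial in $D$ recovers the string from any $O(D)$-digit approximation of its point to within $2^{-D}$. The constants do not depend on $G$.*

*Proof.* Identify $\Omega_d$ with $\mathbb R^{d-1}/\mathbb Z^{d-1}$. Put $\Delta=2^{-D}$ and $T=(d-1)D+2$, and let $\lambda$ be the largest power of two not exceeding $1/(8T^2)$. Identify the strings with the points of

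$$Y=\big(8\Delta\mathbb Z\cap[0,\lambda)\big)^{d-1}.$$

Choose $u_1,\dots,u_T$ independently and uniformly. The probability that some $y\in Y$ has $y+u_l\notin G$ for all $l$ is at most $|Y|2^{-T}\le1/4$. The probability that two of the $u_l$ have first coordinates within $4\lambda$ is at most $8\lambda\binom T2<1/2$. Fix a choice for which neither happens, and encode $y$ by a point $y+u_l\in G$.

The circuit holds each $u_l$ to within $\Delta$ and subtracts it from the approximation. For large $D$, the first coordinate of the difference is within $2\lambda$ of zero for the correct $l$ and for no other. Rounding that difference to multiples of $8\Delta$ gives $y$. ∎

### 4.3. *Networks Attaining the Bounds*

While building a network we allow repeated connections. They are removed at the end: a node which sends at most $\mu$ connections to any one node is replaced by $\mu$ copies.

We use a small number of *heavy* nodes, with $\mu=O(K)$, and $K(\log K)^{O(1)}$ other nodes, with $\mu=1$. The total, including inputs, is then at most $N$ for a choice of $K$ with

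$$\log_2K=\log_2N-O(\log\log N).\tag{3}$$

A non-negative integer of size $O(K)$, held in binary by heavy nodes, can be added to a sum $s_e(v)$ by connecting its $l$th digit $2^l$ times.

The heavy input nodes hold the constant 1 and *selectors* $\xi_{j,g}$. The selector $\xi_{j,g}$ is 1 on the test input $x_{j,g}$ and 0 on the others.

**THEOREM 4.5.** *Fix $W\ge2$ and $b$. Some tied network with $W$ weight classes and at most $N$ nodes stores $J$ words of length $b$, where*

$$Jb\ge(W^2-1)\log_2N-O(\log\log N).$$

*With binary inputs the same holds with $W^2-W$ in place of $W^2-1$.*

*Proof.* Give the classes the weights $\omega_1,\dots,\omega_{W-1},-\omega_W$, where $\omega\in\Omega_W$. A node with its threshold connection in class 1 and its arguments in class $W$ computes NOR, for every such $\omega$.

Now take a node with $s_k=K+a_k$ for $k<W$ and $s_W=2WK-a_W$, counting its threshold connection in class $W$. It fires exactly when $\omega\cdot a>\tau$, where

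$$\tau=K\Big(2W\omega_W-\sum_{k<W}\omega_k\Big)\in[0,4WK].$$

The sums are non-negative for all the questions in Lemma 4.3, with $d=W$ and $S=4W$. When $q=1$ they are integers, so a single node answers a question.

When $q=K$, the sum $s_1$ also has a fractional part $t/K$. Build $K$ nodes which all receive the integer parts, and connect the $t$th, through class 1, to an input held at $t/K$. A multiplexer of $O(K\log K)$ NOR gates selects the required answer.

Thus one fixed network finds every good $\omega$ to within $O(K^{-W}/q)$. Take $\eta=1/2$ and append the circuit of Lemma 4.4. The network then recovers an arbitrary string of length

$$(W-1)\log_2(qK^W)-O(\log\log K).$$

Divide the string into words $\alpha_j$, and let the output be the OR of the bits $\xi_{j,g}\,g(\alpha_j)$. By (3), the choices $q=K$ and $q=1$ give the two statements. ∎

A prescribed pattern presents two further difficulties. Only its arcs are available for computing. Moreover, a sum arriving along a non-cyclic arc cannot be adapted to earlier answers.

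**THEOREM 4.6.** *Fix $Q$ and $b$. Some network with pattern $Q$, binary inputs and at most $N$ nodes stores $J$ words of length $b$, where*

$$Jb\ge\kappa(Q)\log_2N-O(\log\log N).$$

*Proof.* In this proof arcs are non-threshold arcs. Unless we say otherwise, all nodes of a class use one chosen threshold class.

*Step 1: signs.* For each hidden class choose a *feeding arc*, the last arc of a shortest path to it from the set of input classes. No cycle consists only of feeding arcs. In each strongly connected component containing a cycle, fix a simple cycle and give one of its non-feeding arcs the sign $\sigma_e=-1$. All other arcs have $\sigma_e=1$.

Call a walk even or odd according to the number of its negative steps. A detour round the chosen cycle changes parity. Hence any two classes in such a component are joined by walks of both parities within it. For the same reason, every hidden class has an even walk to an output class.

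*Step 2: weights.* Put $c_e=3K$ for positive arcs and $c_e=K$ for negative arcs. The arcs entering a hidden class $i$ get weights $\sigma_e\omega_e$ with $\omega_e\in[1,2)$. Its threshold weight is $-\theta_i$, where

$$\theta_i=\tau_i+\sum_{e\to i}\sigma_e\omega_ec_e,\qquad0\le\tau_i\le K/4.$$

Any further threshold class has a weight of the same form, with its own value of $\tau_i$. A node of class $i$ then satisfies the following rule:

$$\text{if } s_e=c_e+\sigma_ea_e \text{ for all } e,\quad\text{it fires exactly when } \omega\cdot a>\tau_i.\tag{4}$$

The feeding arc is positive and at most one entering arc is negative, so $0<\theta_i<7Kn_i$. A node whose only other connections are $7Kn_i$ connections from a binary node along the feeding arc therefore copies that node. In this way we obtain heavy copies of the constant 1 and of the selectors in every input and hidden class.

For an arc $e$ entering a hidden class, an *$e$-node* is a node of that class which receives the constant $c_{e'}$ along every other entering arc $e'$. By (4) it computes $[s_e\ge h_e]$ if $e$ is positive and $[s_e<h_e]$ if $e$ is negative. The *cut point* is

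$$h_e=c_e+\lfloor\tau_i/\omega_e\rfloor+1\quad\text{or}\quad h_e=c_e-\lfloor\tau_i/\omega_e\rfloor,$$

respectively. In both cases $|h_e-c_e|<K/2$, and so $K/2<h_e<4K$.

For a set $U$ of nodes, let $z(U)$ be the number that fire. In Steps 3 and 4 we encode words of total length $(W_i-1)\rho_i\log_2K-O(\log\log K)$ in the weights of each hidden class $i$. For each such word $\alpha_j$ and each $g$, we build a set $U_{j,g}$ of $O(K)$ nodes of class $i$ with

$$z(U_{j,g})=\mathrm{const}+\xi_{j,g}\,g(\alpha_j).\tag{5}$$

The constant may depend on the weights, but not on the test input.

*Step 3: classes with $r_i=0$.* Here $\rho_i=1$ and all entering arcs are positive. Set $\tau_i=K/4$. By choosing the $\omega_e$, we can give each cut point any of $K/8$ values independently. Each further threshold class supplies another cut point on the feeding arc, which its own $\tau_i$ can likewise set to any of $K/8$ values. This gives $W_i-1$ cut points, each encoding $\lfloor(\log_2K-3)/b\rfloor$ words.

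Suppose $\alpha_j$ is encoded in $h_e$. For every possible value $h$ which would give $g(\alpha_j)=1$, put into $U_{j,g}$ an $e$-node with the relevant threshold class and with $s_e=h-1+\xi_{j,g}$. This node depends on the selector only when $h=h_e$, and then it equals the selector. This proves (5).

*Step 4: classes with $r_i>0$.* We first show that the component of $i$ can compute and count.

An $e$-node with $s_e=c_e-K/2+K(x+y)$ computes the OR of the bits $x,y$ if $e$ is positive, and their NOR if $e$ is negative. Omitting $y$ gives copying or negation. So an even walk moves a bit to any class of the component, and an odd closed walk gives a NOR gate. Any small circuit can therefore be built from a small number of heavy nodes. Integers it computes can be supplied along any cyclic arc of the component. None of this depends on the values chosen for $\omega$ and $\tau$.

Next let $U$ be a set of at most $K/2$ nodes of class $i$, and let $e$ be a cyclic arc leaving $i$. Binary search over $0\le y\le4K$, using $e$-nodes with $s_e=y$, finds $h_e$. The same search with $s_e=y+z(U)$ finds $h_e-z(U)$. Subtraction gives $z(U)$ in binary. A set of $O(K)$ nodes is counted in $O(1)$ pieces.

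Number the arcs entering $i$ with the cyclic ones first, and take $\omega\in\Omega_{n_i}$. We apply Lemma 4.3 with $d=\rho_i$, $q=1$, $S=1/4$ and $\eta=1/(2n_i)$. Its questions have $\|a\|\le K$, so the sums in (4) are non-negative. If $r_i=n_i$, all these sums can be supplied, and (4) answers each question directly.

If $r_i<n_i$, run the algorithm once for each non-cyclic arc $k$. In that run use the coordinates $1,\dots,r_i,k$ and set the others to zero. To answer a question $a$, build a set $U$ of $2K+1$ nodes. All receive the required sums along the cyclic arcs. Along $k$ they receive the constants $c_k+t$, for $-K\le t\le K$. The nodes which fire are those with the largest $t$, so the answer is yes exactly when $a_k>K-z(U)$. The component can compute this bit by counting.

Outside a set of measure at most $1/2$, the vector $\omega$ is good for every run. The component then finds $\omega$ and $\tau_i/K$ to within $O(K^{-\rho_i})$. Repeating the runs, with the question nodes using another threshold class, finds the corresponding $\tau_i$.

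By Lemma 4.4, $\omega$ carries $(n_i-1)\rho_i\log_2K-O(\log\log K)$ recoverable bits; nothing is needed if $n_i=1$. Goodness does not depend on the thresholds. So each of the $W_i-n_i$ values $\tau_i$, chosen on a suitably spaced grid, carries $\rho_i\log_2K-O(1)$ more. This is the required total. Let $U_{j,g}$ be one node of class $i$ computing $\xi_{j,g}\,g(\alpha_j)$.

*Step 5: reaching the outputs.* Let $e$ be an arc between hidden classes, and $U$ a set of at most $K/2$ nodes at its tail. Let $U'$ consist of $e$-nodes with $s_e=z(U)+t$, for $0\le t\le4K$. Exactly $4K+1-h_e+z(U)$ of these have $s_e\ge h_e$. Hence

$$z(U')=\mathrm{const}+\sigma_ez(U).$$

Splitting into pieces extends this to sets of $O(K)$ nodes.

Pass each $U_{j,g}$ in this way along an even walk to an output class. At the last arc, connect the current set to the output node. Give every arc entering an output the weight 1.

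By (5), on the test input $x_{j,g}$ each output receives a constant of its own, and one output receives $g(\alpha_j)$ in addition. Set each output threshold one half above its constant. The output vector is then zero exactly when $g(\alpha_j)=0$.

There are $O(\log K)$ pairs $(j,g)$ and a small number of questions and circuit gates. The size is therefore as assumed in (3), and summing over the hidden classes completes the proof. ∎

Quadratic growth does not require $N$ to be very large. Ordinary digit extraction, as in Bartlett *et al.* (1998) and Doron-Arad *et al.* (2026), gives the following uniform estimate.

**PROPOSITION 4.7.** *For $W\ge4$ and $N\ge2W$, the largest VC dimension of a tied network with at most $W$ weight classes and $N$ computational nodes is $\Theta(W^2\log(N/W))$, with absolute constants.*

*Proof.* If $m$ examples are shattered, Theorem 4.1(b) gives $m\le W\log_2m+O(W^2\log(N/W))$. The upper bound follows.

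Put $h=\lfloor W/2\rfloor-1$ and $t=\lfloor\log_2(N/W)\rfloor$. Use the weights $\pm1$, the weights $-2^{-kt}$ for $1\le k\le h$, and weights $y_1,\dots,y_h\in(0,1)$. Each $y_j$ has $ht$ arbitrary binary digits followed by a 1. With selector inputs $\xi_j$, the nodes

$$v_l=\Big[\sum_j\xi_jy_j-\sum_{l'<l}2^{-l'}v_{l'}-2^{-l}>0\Big],\qquad1\le l\le ht,$$

compute the digits of the selected weight. The coefficient $-2^{-l}$ is made from $2^{kt-l}$ connections of weight $-2^{-kt}$, where $k=\lceil l/t\rceil$. So $h(2^t-1)$ copies of these nodes suffice in all.

A further $ht$ AND gates and one OR gate let other inputs select a digit. The network has at most $2h\,2^t\le N$ computational nodes and shatters $h^2t$ inputs. ∎

## 5. PROOF OF MAIN RESULTS

**LEMMA 5.1.** *Let $\kappa>0$ and $C$ be constants, and let $\mathcal F_N$ be families of networks with the following properties for large $N$.*

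(i) *Every member has $B_{\mathcal N}(m)\le(m\log N)^CN^\kappa$ for all $m\ge1$.*

(ii) *For each fixed $b$, some member stores $J$ words of length $b$, with $Jb\ge\kappa\log_2N-O(\log\log N)$.*

*Then (1) and (2) hold for $\mathcal F_N$.*

*Proof.* The inequality $2^m\le(m\log N)^CN^\kappa$ forces $m\le\kappa\log_2N+O(\log\log N)$. Together with (ii) for $b=1$, this gives (1).

For the upper bound in (2) we use a long second sample, as in Anthony *et al.* (1990). Fix $0<\varepsilon'<\varepsilon$ and draw $m^2$ further examples. Suppose an assignment fits the first $m$ and has error at least $\varepsilon$. For large $m$, Chebyshev's inequality shows that with probability at least $1/2$ it errs on at least $\varepsilon'(m+m^2)$ of the further examples.

Under a random permutation of the combined sample, a fixed set of that size avoids the first $m$ positions with probability at most $(1-\varepsilon')^m$. So the probability of failure is at most

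$$2B_{\mathcal N}(m+m^2)(1-\varepsilon')^m.$$

By (i), this tends to zero for $m=\lceil(\kappa+\gamma)\log N/\log(1/(1-\varepsilon'))\rceil$ and any fixed $\gamma>0$. Let $\gamma\to0$ and $\varepsilon'\to\varepsilon$.

For the lower bound fix $\varepsilon<\varepsilon'<1$ and $0<\gamma<1/2$, and put $L=\log_2(1/(1-\varepsilon'))$. Take the network in (ii), with $b$ a large constant. Draw a test input $x_{j,g}$ as follows. The index $j$ is uniform and $g(0)=0$. The other values of $g$ are independent, each equal to 1 with probability $\varepsilon'$. The target is the all-zero output, which the network realises by storing zero words.

Let $m=\lfloor(1-2\gamma)Jb/L\rfloor$. Say that a non-zero word *survives at $j$* if every sampled $g$ with index $j$ vanishes on it. The number of examples with index $j$ has mean and variance at most $(1-2\gamma)b/L$. It therefore exceeds $(1-\gamma)b/L$ with probability $O(1/b)$.

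Given any number of examples within that limit, the $2^b-1$ non-zero words survive independently, each with probability at least $2^{-(1-\gamma)b}$. Hence the probability that no word survives at $j$ is at most some $\eta_b$, where $\eta_b\to0$ as $b\to\infty$, uniformly in $J$.

By Markov's inequality, with probability at least $1-\sqrt{\eta_b}$ a fraction at least $1-\sqrt{\eta_b}$ of the indices have a survivor. Store a survivor at each of these indices and zero elsewhere. This assignment fits the sample and has error at least $\varepsilon'(1-\sqrt{\eta_b})$.

For large $b$ this error exceeds $\varepsilon$ and the probability exceeds $\delta$. Failure can only be more likely with fewer examples, so $m_0>m$. Now apply (ii), and let $\gamma\to0$ and $\varepsilon'\to\varepsilon$. ∎

*Proof of Theorem 2.3.* Theorems 4.1(a) and 4.6 supply the two hypotheses of Lemma 5.1. ∎

*Proof of Theorem 2.4.* For fixed $W$, the bounds in Theorem 4.1(b) and (c) are $O(m^{W-1}N^{W^2-1})$ and $O(N^{W^2-W})$. Theorem 4.5 supplies the matching networks, and Lemma 5.1 applies. ∎

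*Proof of Corollary 2.5.* Suppose there are $T$ updates. The proof of Theorem 4.1(a) applies if node values are recorded at every time and the induction is on time. This replaces $m$ by $mT$, so hypothesis (i) holds.

For (ii), take the network of Theorem 4.6, and let $M$ be its total number of nodes. Add $WM$ new nodes to each input and hidden class, holding the new inputs at 0. Using connections from distinct new nodes, bring every computational node, old or new, up to exactly $M$ connections along each non-threshold arc entering its class.

Condition (E2) permits only one threshold class per node class, so the patterns of such networks have $W_i=n_i+1$, and the corollary is understood for these. The enlarged network then satisfies (E2).

The new nodes never fire, because they start at 0, are fed only by new nodes and the threshold node, and have $\theta_i>0$. The original network has depth polynomial in $\log K$, so its nodes reach their former values within the allowed number of updates. The size has grown by a constant factor, which is absorbed in (3). ∎

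## 6. CONCLUSION

The compatibility conditions are responsible for the linear dependence on the number of weights in the bounds for equivalence networks. Without them a network can use its earlier decisions to choose which comparison to make next. Each cyclic arc entering a class then makes a further $\log_2N$ bits of every free parameter of that class accessible, up to the limit $n_i\log_2N$. The simple count of Theorem 4.1 thus has the correct exponent of $N$ for every pattern.

Our results concern the worst wiring consistent with a pattern, and a particular network may need far fewer examples. The extremal networks have depth polynomial in $\log N$, and we do not know the constants at a prescribed constant depth. We also hold $W$ fixed, as Theorem 3.4 requires. When $W$ and $N/W$ both tend to infinity, the proof of Proposition 4.7 places the coefficient of $W^2\log_2(N/W)$ between $1/4$ and $1$. Whether it equals 1 when $N$ is polynomial in $W$ remains open.
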